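# On the Diffusion Limit for Transitory Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Honnappa, Jain and Ward on transitory queues says that the centered queue length converges, in Skorokhod's $M_1$ topology, to a directional derivative of the reflection map. We give a short proof that uses no earlier result about this derivative. It rests on one inequality: the $M_1$ oscillation of the difference of two Skorokhod regulators is at most the modulus of continuity of the difference of their inputs. The proof allows any fluid arrival distribution, any fixed number of identical servers, and i.i.d. service times of finite variance. The Gaussian limit of the arrivals must be continuous, which is automatic when the fluid distribution has no atoms. Routing must be non-anticipating or have deterministic busy-time limits. The original argument also needs continuity and a restriction on routing, although its statement omits them, and we show that neither can simply be dropped. We also give sufficient conditions for convergence when the Gaussian limit jumps.

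*Key words:* transitory queues; diffusion limits; reflection map; directional derivatives; $M_1$ topology

*MSC subject classification:* Primary: 60K25; secondary: 60F17, 90B22

## 1. Introduction

The heavy-traffic theory of Iglehart and Whitt [8] obtains a limit for a queue by passing a limit for its input through a continuous map. Time-varying queues are harder. As Newell [11] described, they move between overload, critical load and underload, and fluctuate differently in each regime. Mandelbaum and Massey [9] found that one object covers all three regimes, namely the directional derivative of the reflection map at the fluid input.

Honnappa, Jain and Ward [6] carried this description over to *transitory* queues, which serve a large finite population once. Their main result [6, Theorem 2] is a functional central limit theorem for the queue length and the idle time. Convergence at a fixed time is elementary. The difficulty is convergence of paths: when an overloaded period ends, the limit can have a jump that the approximating paths do not have.

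In this paper we show that one need not locate or classify these jumps. There are three contributions.

(i) *An oscillation inequality.* Let $\Psi$ be the Skorokhod regulator. Whatever $x$ is, the difference $\Psi(x+y)-\Psi(x)$ can only move toward $-y$. On a short interval it is therefore monotone up to the oscillation of $y$. This is the estimate that $M_1$ convergence requires, and it is unaffected when $x$ is multiplied by a large constant.

(ii) *The diffusion limit.* Theorem 1 deduces both parts of [6, Theorem 2], jointly. It assumes a continuous Gaussian arrival limit, and routing that is non-anticipating or has deterministic busy-time limits. This includes every case reached by the argument in [6], whose derivative lemma assumes a continuous direction and whose limit formula presupposes the busy-time limits.

(iii) *Arrival limits with jumps.* The statement printed in [6] permits a discontinuous arrival limit. In that generality it is false, and we give a counterexample to each part. Theorem 2 recovers both parts under explicit conditions on the jumps.

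### Literature Review

The closest earlier proofs are those of Mandelbaum and Massey [9], for the $M_t/M_t/1$ queue, and Whitt [14, Chapter 9], for general paths. Both involve a study of the discontinuities of the derivative. The proof in [6] imports the $M_1$ convergence from [14, Theorem 9.5.1]. The companion paper [7] adapts [9, Lemma 5.2] and obtains joint convergence for one server and i.i.d. arrival times with a density. Section 3.2 below replaces these imported results.

Other work uses different modes of convergence. Mandelbaum and Ramanan [10] treat oblique reflection and prove pointwise convergence, which for continuous data is uniform on compact sets of continuity points. Honnappa and Jain [5] apply their results to transitory networks. Brokate [2] studies the running maximum in $L^r$ norms.

Our remaining ingredients are known, and we prove them for completeness. Lemma 1 is essentially [6, Proposition 2(ii)]. Treating several servers as one fast server goes back at least to [8]. Lemma 4 is Danskin's argument [4] for differentiating a maximum; see also [3] and [14, Theorem 9.3.1]. The first half of Lemma 3 is a local form of the familiar Lipschitz bound for $\Psi$. What we have not seen elsewhere is its consequence for the $M_1$ modulus.

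Section 2 describes the model. Section 3 proves the diffusion limit, and Section 4 deals with jumps. Section 5 concludes. The appendix contains two routine queueing estimates and the proof of Theorem 2.

## 2. The Transitory Queueing Model

We use the model of [6]. The $n$th system has $N=N_n$ customers, where $N_n\to\infty$. They arrive at random times in $[-T_0,\infty)$, with $T_0\ge0$, and $A^n(t)$ counts the arrivals by time $t$.

A fixed number $s$ of servers open at time $0$. They take customers in order of arrival, do not preempt, and do not idle while anyone waits. The $i$th service at server $j$ lasts $\nu_{j,i}/N$. The variables $\nu_{j,i}\ge0$ are i.i.d., independent of the arrivals, with mean $1/\mu\in(0,\infty)$ and variance $\sigma^2<\infty$. A routing rule chooses among idle servers.

Let $D^n$ count departures, let $B_j^n$ be the cumulative busy time of server $j$, and put $B^n=\sum_jB_j^n$. The queue length and the total idle time are

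$$Q^n=A^n-D^n\ge0,\qquad I^n(t)=st_+-B^n(t).$$

The process $I^n$ is continuous and nondecreasing, vanishes for $t\le0$, and is constant on any interval on which $Q^n>s$.

### Notation

Paths are defined on $[-T_0,\infty)$, with the convention $f(-T_0-)=0$. We write $\mathcal D$ for the right-continuous paths with left limits. The larger space $\mathcal D_{\lim}$ consists of the paths that have one-sided limits, are left or right continuous at each point, and are right continuous at $-T_0$. We put $\|f\|_T=\sup_{t\le T}|f(t)|$, using the maximum norm for vectors, and abbreviate "uniformly on compact sets" to u.o.c.

The regulator is

$$\Psi(x)(t)=0\vee\sup_{u\le t}(-x(u)).$$

Directly from this formula, for $a>0$,

$$\Psi(ax)=a\Psi(x),\qquad \|\Psi(x)-\Psi(x')\|_T\le\|x-x'\|_T. \tag{1}$$

With all times restricted to $[-T_0,T]$, define

$$\omega_T(f,\delta)=\sup_{|u-v|\le\delta}|f(u)-f(v)|,$$

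$$w_T(f,\delta)=\sup_{t_1<t_2<t_3\le t_1+\delta}\operatorname{dist}\big(f(t_2),[f(t_1),f(t_3)]\big),$$

where $[p,p']$ is the line segment joining $p$ and $p'$.

The $M_1$ distance compares completed graphs, in which jumps are filled in by segments. It is bounded by the uniform distance, and it identifies a path in $\mathcal D_{\lim}$ with its right-continuous version. For vector paths we use the strong $M_1$ topology. Convergence on the half-line means convergence on $[-T_0,T]$ for every continuity point $T$ of the limit. We use the following standard test [12], [13, Theorem 12.5.1].

**Skorokhod's criterion.** *Let $f_n,f:[-T_0,T]\to\mathbb R^k$ be right continuous with left limits, with $f$ continuous at $T$. Suppose that $f_n\to f$ pointwise on a dense set containing both endpoints, and that $\lim_{\delta\downarrow0}\limsup_n w_T(f_n,\delta)=0$. Then $f_n\to f$ in $M_1$.*

## 3. Performance Analysis

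Section 3.1 reduces the queue to the regulator. Section 3.2 contains the deterministic argument, and Section 3.3 combines the two.

### 3.1. Asymptotics of the Primitives

**Assumption 1 (Arrivals).** There is a distribution function $\bar F$, vanishing before $-T_0$, such that

$$\hat A^n:=\sqrt N\,(A^n/N-\bar F)\Rightarrow\tilde W\quad\text{in }(\mathcal D,J_1).$$

Here $\tilde W$ is a centered Gaussian process with paths in $\mathcal D$ and $\tilde W(-T_0)=0$.

In [6] it is also assumed that $\bar F$ has compact support, that $A^n/N$ converges almost surely, and that $\tilde W$ vanishes at the right end of the support. We do not need these conditions.

**Assumption 2 (Routing).** At least one of the following holds.

(a) Routing is non-anticipating. That is, each choice of server depends only on the arrival times, the lengths of services already begun, and auxiliary randomness independent of the arrivals and service times.

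(b) Each $B_j^n$ converges u.o.c. in probability to a deterministic function $\bar B_j$.

Condition (a) always holds for one server, and it includes choosing an idle server at random. Condition (b) is the setting in which the limit in [6] is written.

Define the fluid netput, queue length and busy time by

$$\bar X(t)=\bar F(t)-s\mu t_+,\qquad \bar Q=\bar X+\Psi(\bar X),\qquad \bar B(t)=st_+-\Psi(\bar X)(t)/\mu.$$

(The factor $1/(s\mu)$ printed in [6, Corollary 1] should be $1/\mu$, as its proof shows.) The regulator of a path without negative jumps is continuous, so $\Psi(\bar X)$ and $\bar B$ are continuous. The diffusion-scaled processes are

$$\hat Q^n=\sqrt N\,(Q^n/N-\bar Q),\qquad \tilde Y^n=\sqrt N\,\big(\mu I^n-\Psi(\bar X)\big),$$

$$\hat X^n=\hat A^n+\frac{N\mu B^n-D^n}{\sqrt N}.$$

Substituting the definitions gives

$$Q^n/\sqrt N=\sqrt N\bar X+\hat X^n+\sqrt N\mu I^n,\qquad \hat Q^n=\hat X^n+\tilde Y^n. \tag{2}$$

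The next two lemmas are proved in the appendix.

**Lemma 1 (Idle time).** *At all times,*

$$0\le\tilde Y^n-\big[\Psi(\sqrt N\bar X+\hat X^n)-\sqrt N\,\Psi(\bar X)\big]\le s/\sqrt N .$$

**Lemma 2 (Netput).** *Under Assumptions 1 and 2 there are processes $U^n$, independent of $A^n$, such that $\|\hat X^n-\hat A^n-U^n\|_T\to0$ in probability for every $T$, and*

$$U^n\Rightarrow-\sigma\mu^{3/2}\,W\circ\bar B\quad\text{in }(\mathcal D,J_1),$$

*where $W$ is a standard Brownian motion. Under Assumption 2(b), $W\circ\bar B$ has the law of $\sum_jW_j\circ\bar B_j$ for independent standard Brownian motions $W_j$.*

### 3.2. The Derivative of the Regulator

The following lemma carries the proof. Its essential feature is that the bounds in (4) do not depend on $x$.

**Lemma 3 (Oscillation inequality).** *Let $x,y\in\mathcal D$ and $d=\Psi(x+y)-\Psi(x)$. For $r<t$,*

$$d(r)\wedge\inf_{[r,t]}(-y)\ \le\ d(t)\ \le\ d(r)\vee\sup_{[r,t]}(-y). \tag{3}$$

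*Consequently,*

$$w_T(d,\delta)\le\omega_T(y,\delta),\qquad w_T\big((d,\,y+d),\delta\big)\le2\,\omega_T(y,\delta). \tag{4}$$

*Proof.* We have $\Psi(x)(t)=\Psi(x)(r)\vee\sup_{[r,t]}(-x)$. Replacing $x$ by $x+y$ adds $d(r)$ to the first entry of this maximum. It adds a number between $\inf_{[r,t]}(-y)$ and $\sup_{[r,t]}(-y)$ to the second. This gives (3).

Take $t_1<t_2<t_3$ and put $d_i=d(t_i)$. Let $\alpha$ and $\beta$ be the infimum and supremum of $-y$ on $[t_1,t_3]$. By (3), a rise of $d$ within this interval ends at or below $\beta$, and a fall ends at or above $\alpha$. If $d_2$ is not between $d_1$ and $d_3$, then one of the two steps is a rise and the other is a fall. Hence

$$\alpha\le d_3<d_2\le\beta\qquad\text{or}\qquad\alpha\le d_2<d_3\le\beta .$$

In all cases, $d_2$ is within $\beta-\alpha$ of $\theta d_1+(1-\theta)d_3$ for some $\theta\in[0,1]$. Also $y(t_2)$ is within $\beta-\alpha$ of $\theta y(t_1)+(1-\theta)y(t_3)$. Both bounds in (4) follow. ∎

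**Definition 1 (Directional derivative).** For $x,y\in\mathcal D$, put

$$\nabla_t^{L}=\{u\le t:x(u-)=-\Psi(x)(t)\},\qquad \nabla_t^{R}=\{u\le t:x(u)=-\Psi(x)(t)\},$$

and, with $\sup\emptyset=-\infty$,

$$\Psi'_x(y)(t)=\sup_{u\in\nabla_t^{L}}(-y(u-))\ \vee\ \sup_{u\in\nabla_t^{R}}(-y(u)).$$

**Lemma 4 (Pointwise limit).** *For $x,y\in\mathcal D$, the functions $z_a=\Psi(ax+y)-a\Psi(x)$ decrease pointwise to $z=\Psi'_x(y)$ as $a\to\infty$.*

*Proof.* Fix $t$ and let $m=\Psi(x)(t)$. The points $(x(u),y(u))$ and $(x(u-),y(u-))$ with $u\le t$ form a compact set $\Gamma$, which contains the origin by our convention. The minimum of $p+m$ over $(p,v)\in\Gamma$ is $0$, and

$$z_a(t)=\max_{(p,v)\in\Gamma}\,[-v-a(p+m)],\qquad z(t)=\max\{-v:(p,v)\in\Gamma,\ p+m=0\}.$$

Thus $z_a(t)$ decreases in $a$ and is at least $z(t)$. If $(p_a,v_a)$ is a maximizer, then $a(p_a+m)$ is bounded. So every limit point $(p,v)$ of the maximizers has $p+m=0$, and hence $-v\le z(t)$. Since $z_a(t)\le-v_a$, the claim follows. ∎

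**Proposition 1 (Convergence in $M_1$).** *Let $x\in\mathcal D$ have no negative jumps, and let $y$ be continuous with $y(-T_0)=0$. Suppose that $a_n\to\infty$ and that $y_n\in\mathcal D$ converges to $y$ u.o.c. Put*

$$d_n=\Psi(a_nx+y_n)-a_n\Psi(x),\qquad z=\Psi'_x(y). \tag{5}$$

*Then $z\in\mathcal D_{\lim}$, with $z(t)=z(t-)\vee z(t+)$ for $t>-T_0$. Moreover $(d_n,\,y_n+d_n)\to(z,\,y+z)$ at every time and in $M_1$.*

*Proof.* By (1), $\|d_n-z_{a_n}\|_T\le\|y_n-y\|_T$, so Lemma 4 gives convergence at every time.

Lemma 3 passes to the pointwise limit and gives $w_T(z,\delta)\le\omega_T(y,\delta)$, which tends to $0$ with $\delta$. The locally bounded function $z$ therefore has one-sided limits. Otherwise it would rise and fall by a fixed amount within arbitrarily short intervals. Letting $t_1\uparrow t$ and $t_3\downarrow t$ in the same bound shows that $z(t)$ lies between $z(t-)$ and $z(t+)$.

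Each $z_a$ is continuous, because $x$ and $ax+y$ have no negative jumps. Their decreasing limit $z$ is upper semicontinuous, so $z(t)=z(t-)\vee z(t+)$. The bound $|z(t)|\le\|y\|_t$ gives right continuity at $-T_0$. Hence $z\in\mathcal D_{\lim}$.

Let $T$ be a continuity point of $z$. Then $z$ agrees with its right-continuous version at $-T_0$, at $T$, and off a countable set. By Lemma 3,

$$\limsup_n\,w_T\big((d_n,\,y_n+d_n),\delta\big)\le2\,\omega_T(y,\delta)\to0\qquad(\delta\downarrow0).$$

Skorokhod's criterion completes the proof. ∎

### 3.3. Diffusion Approximation

Take the Brownian motion $W$ independent of $\tilde W$, and set

$$\hat X=\tilde W-\sigma\mu^{3/2}\,W\circ\bar B,\qquad \tilde Y=\Psi'_{\bar X}(\hat X).$$

Under Assumption 2(b), Lemma 2 shows that $\hat X$ has the law of $\tilde W-\sigma\mu^{3/2}\sum_jW_j\circ\bar B_j$, which is the form used in [6].

**Theorem 1 (Diffusion limit).** *Suppose that Assumptions 1 and 2 hold and that $\tilde W$ has continuous paths. Then*

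(i) $\tilde Y^n\Rightarrow\tilde Y$ *in* $(\mathcal D_{\lim},M_1)$;

(ii) $\hat Q^n\Rightarrow\hat X+\tilde Y$ *in* $(\mathcal D_{\lim},M_1)$.

*The pair converges jointly in the strong $M_1$ topology, and all its finite-dimensional distributions converge.*

*Proof.* Define $d_n$ by (5), with $x=\bar X$, $a_n=\sqrt N$ and $y_n=\hat A^n+U^n$. By Lemmas 1 and 2, together with (1) and (2),

$$\big\|(\tilde Y^n,\hat Q^n)-(d_n,\,y_n+d_n)\big\|_T\to0\quad\text{in probability} \tag{6}$$

for every $T$. It therefore suffices to treat $(d_n,\,y_n+d_n)$.

Apply Skorokhod's representation theorem in $(\mathcal D,J_1)$ to $\hat A^n$ and to $U^n$, and take the product of the two probability spaces. By independence, this preserves the law of $y_n$. Both limits are continuous, so $y_n\to\hat X$ u.o.c. almost surely. Now apply Proposition 1 to each path. ∎

**Remarks.** 1. If $\bar F$ has no atoms, continuity of $\tilde W$ follows from Assumption 1. In that case $\hat A^n$ has no negative jumps. Such paths form a $J_1$-closed set, so $\tilde W$ has no negative jumps. Since $-\tilde W$ has the same law as $\tilde W$, it has no positive jumps either.

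2. No regularity of the fluid regimes was used. The fluid queue may empty and refill infinitely often in a bounded interval.

3. Assumption 2 cannot be deleted. Take $s=2$, arrivals at the times $i/N$ for $1\le i\le N$, and nonconstant $\nu_{j,i}$ with values in $(0,1)$. Every customer finds both servers idle. Send all of them to the server whose first $N$ service times have the smaller sum. Then

$$\tilde Y^n(2)=\max_{j=1,2}\ N^{-1/2}\sum_{i\le N}(1-\mu\nu_{j,i}),$$

whose limit has positive mean. But $\bar X$ is strictly decreasing on $[0,\infty)$, so $\tilde Y(2)=-\hat X(2)$ is centered. Corollary 2 of [6] asserts condition (b) for every routing rule, but its compactness argument gives only subsequential limits, which may be random.

## 4. Traffic with Jumps

By Remark 1, the only traffic models left out of Theorem 1 have an atom in $\bar F$. We first give conditions under which the limit persists, and then show that some conditions are needed.

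### 4.1. Sufficient Conditions

Let $Z=\{t\ge-T_0:\bar Q(t-)=0\}$. Call $\tau>-T_0$ a *clearing time* if $\tau\in Z$ and some interval $(\tau-\varepsilon,\tau)$ contains no point of $Z$. These are the times at which overloaded periods end.

**Theorem 2 (Diffusion limit with jumps).** *Suppose that Assumptions 1 and 2 hold, together with one of the following:*

(A) *almost surely, $\tilde W$ has no discontinuity in $Z$;*

(B) *there are copies of the $\hat A^n$ and $\tilde W$ on one probability space such that $\hat A^n\to\tilde W$ u.o.c. almost surely.*

*Then part (i) of Theorem 1 holds. Part (ii) holds if, in addition, $\tilde W$ is almost surely continuous at every clearing time. This last condition is automatic under (A).*

The proof, given in the appendix, reduces the claim to Proposition 1.

For example, let the arrival times be i.i.d. with any distribution function $\bar F$ satisfying $\bar F(-T_0)=0$. Then $\hat A^n$ is distributed as the uniform empirical process composed with $\bar F$. The uniform empirical process converges weakly to the Brownian bridge [1, Theorem 16.4], so Skorokhod's representation gives (B). Under Assumption 2, part (i) therefore holds for this model, and part (ii) holds if no atom is a clearing time.

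### 4.2. Why Not Arbitrary Jumps?

Both examples have one server and exponential service times with $\mu=\sigma=1$. They satisfy all the hypotheses stated in [6]. In each, $\xi$ is a centered normal variable of variance $1/4$, independent of $W$.

**Example 1 (Part (ii) can fail for i.i.d. arrivals).** Take $T_0=1$, and let each customer independently arrive at time $0$ or time $\frac12$ with equal probability. Then $\tilde W=\xi\mathbf 1_{[0,1/2)}$ and $\bar Q(t)=\frac12-t$ on $[0,\frac12)$. The second atom is a clearing time.

Put $\eta=\hat X(\frac12-)=\xi-W(\frac12)$. Definition 1 gives $\tilde Y=0$ before time $\frac12$ and $\tilde Y=(-\eta)_+$ on $[\frac12,1)$. On the event $\{\eta<0<\xi\}$, which has positive probability, $\hat X+\tilde Y$ jumps at time $\frac12$ from $\eta$ to $-\xi$. Both values are negative.

However, $\hat Q^n(\frac12-)\ge0$ always, because $\bar Q(\frac12-)=0$. The completed graph of $\hat Q^n$ therefore meets $\{\frac12\}\times[0,\infty)$. Paths with this property form an $M_1$-closed set, since $M_1$ convergence implies Hausdorff convergence of completed graphs. By the portmanteau theorem, (ii) fails.

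**Example 2 (Part (i) can fail under $J_1$ convergence).** Take $T_0=0$ and $N=2n$, and let $L_n$ be binomial with parameters $N$ and $\frac12$. Let

- $(L_n-n)_+$ customers arrive at time $1-N^{-1/4}$;
- $L_n\wedge n$ customers arrive at time $1$;
- the remaining customers arrive at time $2$.

Here $\bar F$ has mass $\frac12$ at each of the times $1$ and $2$. The path $\hat A^n$ equals $(L_n-n)/\sqrt N$ on $[1-N^{-1/4},2)$ or on $[1,2)$, and is zero elsewhere. So $\hat A^n\Rightarrow\xi\mathbf 1_{[1,2)}$ in $J_1$.

For $1\le t<\frac32$ we have $\Psi(\bar X)(t)=1$ and $\tilde Y(t)=-\hat X(1-)=0$. The early customers bring work of order $N^{-1/2}$. With probability tending to one, they leave before time $1$ and the server is busy throughout $[1,\frac54]$. On that event,

$$\tilde Y^n(\tfrac54)=-N^{-1/2}\sum_{i\le(L_n-n)_+}\nu_{1,i}.$$

Hence $\tilde Y^n(\frac54)\Rightarrow-\xi_+$. Since $\tilde Y$ vanishes in a neighborhood of $\frac54$, (i) fails.

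## 5. Conclusions and Future Work

For a continuous arrival limit and routing as in Assumption 2, the diffusion limit follows from a pointwise limit and the inequality (4). That inequality gives both the path regularity of the limit and the convergence in $M_1$.

Two questions remain. The conditions of Theorem 2 are sufficient, and we have not characterized all traffic models with jumps for which the limit holds. Also, (3) uses the order of the real line, and we do not know which of the networks in [5, 10] admit a comparable estimate.

## Appendix. Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 1

Put $h=\sqrt N\bar X+\hat X^n$, $Y=\sqrt N\mu I^n$ and $c=s/\sqrt N$. By (2), $h+Y=Q^n/\sqrt N\ge0$. We must show that $\Psi(h)\le Y\le\Psi(h)+c$.

The lower bound holds because $Y(t)\ge Y(u)\ge0\vee(-h(u))$ for $u\le t$.

Suppose that $Y(t)>\Psi(h)(t)+c$. Since $Y$ is continuous and starts at $0$, some $r<t$ satisfies $\Psi(h)(t)+c<Y(r)<Y(t)$. On $[r,t]$ we then have $h+Y>c$, that is, $Q^n>s$. So $Y$ is constant on $[r,t]$, a contradiction. ∎

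### A.2. Proof of Lemma 2

Put $R^n=\hat X^n-\hat A^n=(N\mu B^n-D^n)/\sqrt N$. We begin with two observations.

First, suppose that $\|R^n\|_T$ is bounded in probability for each $T$. Then so is $\|\hat X^n\|_T$, and so is $\|\tilde Y^n\|_T$ by Lemma 1 and (1). Since $\mu(\bar B-B^n)=\tilde Y^n/\sqrt N$ and $\mu B^n-D^n/N=R^n/\sqrt N$, we obtain

$$B^n\to\bar B,\qquad D^n/N\to\mu\bar B\qquad\text{u.o.c. in probability.} \tag{7}$$

In particular, $\mu\bar B$ is nondecreasing and takes values in $[0,1]$.

Second, suppose that $H^n$ converges weakly to a continuous process, and that time changes $\theta^n$ converge u.o.c. in probability to a deterministic continuous $\theta$. Then

$$\|H^n\circ\theta^n-H^n\circ\theta\|_T\to0\quad\text{in probability}, \tag{8}$$

because the left side is bounded by the modulus of continuity of $H^n$ at scale $\|\theta^n-\theta\|_T$.

*Under Assumption 2(a).* List the unscaled service times as $\nu_1,\dots,\nu_N$, in the order in which the services begin. The entry of the array $(\nu_{j,i})$ used at step $k$ has not been used before. Its index is determined by the arrivals, the auxiliary randomness and $\nu_1,\dots,\nu_{k-1}$. Hence the $\nu_k$ are i.i.d. with the service distribution, and independent of $A^n$. By Donsker's theorem [1, Theorem 16.1],

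$$V^n(u):=N^{-1/2}\sum_{k\le Nu}(\mu\nu_k-1)\Rightarrow\sigma\mu W'(u)\quad\text{on }[0,1],$$

where $W'$ is a standard Brownian motion.

Let $K^n(t)$ count the services begun by time $t$. At most $s$ of them are unfinished, so $0\le K^n-D^n\le s$ and

$$\big|R^n-V^n(K^n/N)\big|\le\frac{s\,(1+\mu\max_{k\le N}\nu_k)}{\sqrt N}.$$

The right side tends to $0$ in probability, because finite variance gives $N\,\mathbb P(\nu_1>\varepsilon\sqrt N)\to0$. Thus $\|R^n\|_T$ is bounded in probability, and (7) gives $K^n/N\to\mu\bar B$. By (8) we may take $U^n=V^n\circ(\mu\bar B)$. Its limit has the stated form, with $W(t)=-\mu^{-1/2}W'(\mu t)$.

*Under Assumption 2(b).* Let $S_j$ be the renewal counting process of $(\nu_{j,i})_{i\ge1}$. The functional central limit theorem for renewal processes [13, Corollary 7.3.1] gives

$$\hat S_j^n(t):=N^{-1/2}\big(S_j(Nt)-N\mu t\big)\Rightarrow\sigma\mu^{3/2}W_j(t),$$

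with independent limits. The number of departures from server $j$ lies between $S_j(NB_j^n-)$ and $S_j(NB_j^n)$. The jumps of $\hat S_j^n$ are asymptotically negligible, so $R^n+\sum_j\hat S_j^n\circ B_j^n\to0$ u.o.c. in probability. By (8) we may take $U^n=-\sum_j\hat S_j^n\circ\bar B_j$.

Finally, (7) gives $\sum_j\bar B_j=\bar B$. So $\sum_jW_j\circ\bar B_j$ and $W\circ\bar B$ are centered Gaussian processes with the same covariance $\bar B(u\wedge t)$. ∎

### A.3. Proof of Theorem 2

The reduction (6) did not use continuity of $\tilde W$. We may therefore argue on a fixed path as in Theorem 1, with $x=\bar X$ and $y=\hat X$. Now $y_n\to y$ in $J_1$ under (A), and u.o.c. under (B). Write $m=\Psi(x)$, $q=\bar Q$ and $z=\Psi'_x(y)$.

The jumps of $q$ are those of $\bar F$. So if $q(u)=0$, then $u\in Z$ and $u$ is not an atom. Under (B), $\tilde W$ jumps only at atoms: elsewhere, uniform convergence excludes negative jumps and symmetry excludes positive ones. In both cases, then,

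$$q(u)=0\quad\Longrightarrow\quad u\in Z\ \text{ and }\ y(u)=y(u-). \tag{9}$$

*A continuous substitute for $y$.* Suppose that $u_k\to u$ and $q(u_k)\to0$. Along terms with $u_k<u$, we get $q(u-)=0$ and $y(u_k)\to y(u-)$. Along terms with $u_k\ge u$, we get $q(u)=0$, and (9) applies. Hence

$$u\in Z\qquad\text{and}\qquad y(u_k)\to y(u-). \tag{10}$$

The same argument, applied to the left limits at points $u_k\in Z\setminus\{u\}$, shows that $Z$ is closed and that $u\mapsto y(u-)$ is continuous on $Z$. Extend this function from $Z$ to a continuous function $y^*$ on $[-T_0,\infty)$. Since $-T_0\in Z$, we have $y^*(-T_0)=0$.

Every point of $\nabla_t^L$ lies in $Z$, and every point of $\nabla_t^R$ is a zero of $q$. By (9), $z=\Psi'_x(y^*)$.

*Part (i).* Let $C>0$ bound $\|y^*\|_T$ and all the $\|y_n\|_T$. Let $h$ be either $y_n$ or $y^*$, and let $t\le T$. By (1), $\Psi(a_nx+h)(t)\ge a_nm(t)-C$. On the other hand, if $u\le t$ and $q(u)>3C/a_n$, then

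$$-a_nx(u)-h(u)=a_nm(u)-a_nq(u)-h(u)\le a_nm(t)-2C.$$

Such times can be removed from the supremum that defines $\Psi$. Therefore

$$\|\Psi(a_nx+y_n)-\Psi(a_nx+y^*)\|_T\le\big\|(y_n-y^*)\,\mathbf 1_{\{q\le3C/a_n\}}\big\|_T .$$

The right side tends to $0$. By compactness, it suffices to check this along subsequences of times $u_n\to u$ with $q(u_n)\to0$. For these, (10) gives $u\in Z$ and $y(u_n)\to y^*(u)$. Under (B), uniform convergence then gives $y_n(u_n)\to y^*(u)$. Under (A), the same follows from $J_1$ convergence, since $y$ is continuous at $u$.

Proposition 1, applied to $y^*$, now shows that $z\in\mathcal D_{\lim}$ and $d_n\to z$ in $M_1$.

*Part (ii).* Addition is $M_1$-continuous at any pair of paths with no common discontinuity [13, Corollary 12.7.1]. It remains to show that $z$ is continuous at each discontinuity $\tau$ of $y$.

On an interval where $q$ is bounded away from zero, $m$ and the sets $\nabla_t^L,\nabla_t^R$ do not change, so $z$ is constant. By (9), $q(\tau)>0$. Thus $z$ is right continuous at $\tau$, and it is continuous there if $q(\tau-)>0$.

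Suppose instead that $q(\tau-)=0$. By hypothesis $\tau$ is not a clearing time, so there are $u_k\in Z$ with $u_k\uparrow\tau$. Since $u_k\in\nabla_{u_k}^L$, we have $z(u_k)\ge-y^*(u_k)$, and hence $z(\tau-)\ge-y^*(\tau)$. Apply (3) to $ax$ and $y^*$, let $a\to\infty$, and then let $r\uparrow\tau$. This gives

$$z(\tau)\le z(\tau-)\vee(-y^*(\tau))=z(\tau-).$$

Proposition 1 gives the reverse inequality, so $z$ is continuous at $\tau$. ∎
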